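# A Short Proof That FORCE2 Pac-Learns Recursive Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen's algorithm FORCE2 learns two-clause, closed, linear recursive $ij$-determinate programs from examples, given a test for base cases and a bound on recursion depth. We give a short, self-contained proof that it finds a least general consistent program in polynomial time. Once each variable is named by the term that computes it, a recursive literal becomes a fixed function on goals, independent of the current hypothesis. Forced simulation then has a closed form: iterate this function on the positive examples, and keep the literals that are true along the way. Correctness and least generality can be read off from that form.

## Introduction

A learner of recursive logic programs must account for subgoals that do not appear in its sample. FORCE2 [Cohen, 1993] does this by *forced simulation*: it guesses the recursive call, runs its hypothesis on the positive examples, and generalizes the hypothesis wherever the run would fail. The main theorem of that paper says that the result is a least general consistent program, found in polynomial time. The argument there is informal, and relies on Muggleton and Feng's [1992] theory of determinate least generalizations.

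The closest detailed treatment we know is Cohen's [1995] analysis of a variant that uses equivalence queries. Its work falls into two parts, both of which can be shortened.

*A normal form for clauses.* An appendix proves that each determinate clause is equivalent to a subclause of a "bottom clause". We need only a substitution into that clause, defined in one left-to-right sweep.

*A changing hypothesis.* The simulation is analyzed as a process that deletes failing literals and the literals they support, first for a nonrecursive clause, then for a recursive clause, and then for two clauses. We observe that the goals visited do not depend on the deletions. The result can therefore be written down directly, with no support relation and no induction over successive hypotheses.

The ingredients are old. Our set of literals is essentially Cohen's bottom clause, and its polynomial size goes back to Muggleton and Feng. Džeroski *et al.* [1992] treated determinate literals as Boolean features. Naming variables by terms reverses the "flattening" of Rouveirol [1994]. Keeping the features common to all positive examples is Valiant's [1984] method for conjunctions. The algorithm and the theorem are Cohen's. Our contribution is the proof, which assumes none of these results.

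## The class of learnable programs

The background theory $K$ is a set of ground atoms over $n$ predicates of arity at most $j$. The target predicate $p$ does not occur in $K$ and has arity $a$, where $1\le a\le j$. A *goal* is a ground $p$-atom.

All clauses have the head $p(X_1,\dots,X_a)$. Apart from the recursive call, their literals are background predicates applied to variables, or equations between variables already introduced. (Equations also express repeated head variables.) A variable of a literal is an *input* if it occurs in the head or in an earlier literal, and an *output* otherwise. The literal is *determinate* if, for each binding of its inputs, at most one binding of its outputs makes it true in $K$. Head variables have depth 0. An output is one deeper than the deepest input of its literal, and has depth 1 if there are no inputs.

By a *body* we always mean a sequence of determinate literals whose variables have depth at most $i$. A body *covers* a goal $e$ if the binding of the head to $e$ extends to one that makes all its literals true. This extension is unique, and we call it the *solution* on $e$.

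A *program* $Q=(D_{base},D_{rec},M)$ consists of the clauses

$$p(X_1,\dots,X_a)\leftarrow D_{base},\qquad p(X_1,\dots,X_a)\leftarrow D_{rec},\,M,$$

where $D_{base}$ and $D_{rec}$ are bodies and $M$ is a $p$-literal that is *closed*, that is, has no outputs. If $D_{rec}$ has solution $\theta$ on $e$, then $Q$ *reduces* $e$ to $M\theta$. A *proof* of $e$ is a sequence $e=e_0,\dots,e_k$ in which each goal reduces to the next and $D_{base}$ covers $e_k$. Thus $Q\wedge K\vdash e$ exactly when $e$ has a proof.

Generality is compared clause by clause, in the spirit of Plotkin [1970] and Buntine [1988]. We write $P\le Q$ if the base body of $Q$ covers every goal that the base body of $P$ covers, and every reduction by $P$ is a reduction by $Q$. In that case every proof by $P$ is a proof by $Q$.

The learner receives positive examples $S^+$, negative examples $S^-$, and two functions BASECASE and MAXDEPTH. A proof is *guided* if BASECASE holds at its last goal and at no earlier one. A program *fits* the data if it gives each positive example a guided proof and proves no negative example. The two functions describe the target program in the following sense.

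* **BASECASE.** The target fits the data. If BASECASE tests coverage by the target's base clause, this is automatic, since shortest proofs are guided. A test that misses some base cases is allowed, provided guided proofs remain.
* **MAXDEPTH.** The target's guided proof of a positive example $e$ has at most $\mathrm{MAXDEPTH}(e)$ reductions. From a negative example $e$, the target can reach at most $\mathrm{MAXDEPTH}(e)$ other goals, although it may loop. The second requirement is discussed after Corollary 1.

## The FORCE2 learning algorithm

Figure 1 shows FORCE2, with its tail-recursive simulation written as a loop. Here $\mathrm{rlgg}(E)$ is the least general body covering a set $E$ of goals, and $\mathrm{rlgg}(C,e)$ is the least general generalization of $C$ that covers $e$. Each iteration of the outer loop is a *pass*.

```
A_base := rlgg(positive examples on which BASECASE holds)
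A_rec  := rlgg(the other positive examples)
for each p-literal L over the variables of the head and A_rec:
    C_base := A_base;  C_rec := A_rec
    for each e0 in S+:
        e := e0
        while not BASECASE(e):
            C_rec := rlgg(C_rec, e)
            if a variable of L has disappeared, or
               e has been replaced more than MAXDEPTH(e0) times:
                abandon this pass
            e := Lθ, where θ is the solution of C_rec on e
        C_base := rlgg(C_base, e)
    if (C_base, C_rec, L) survives the test on S-: return it
report failure
```

Figure 1: FORCE2

We have made two details explicit. First, every pass starts afresh, as Cohen's prose intends, although his pseudocode resets only after an error. Second, the test on $S^-$ follows the reductions from each negative example $e$ until they stop or repeat. It rejects the program on meeting a goal covered by $C_{base}$, or more than $\mathrm{MAXDEPTH}(e)$ other goals. A surviving program proves no negative example.

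We now construct the rlgg. A *template* is a determinate literal with inputs $U_1,\dots,U_r$ and outputs $V_1,\dots,V_s$, where $s\ge1$, taken up to renaming. It defines partial functions $f_1,\dots,f_s$ that send a binding of the inputs to the matching binding of the outputs. Let $T$ be the set of terms of depth at most $i$ built from $X_1,\dots,X_a$ with symbols for these functions. A symbol with no arguments has depth 1.

At a goal $e$, each $t\in T$ either has a value $t(e)$ or is undefined. The *defining literal* of $f_k(t_1,\dots,t_r)$ is its template with each $U_l$ replaced by $t_l$ and each $V_l$ by $f_l(t_1,\dots,t_r)$.

A *literal over $T$* is a background literal or an equation with arguments in $T$. It is *true at $e$* if its arguments have values at $e$ and those values satisfy it. For a set $E$ of goals, possibly empty, put

$$C(E)=\{\text{literals over }T\text{ that are true at every }e\in E\}.$$

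To read $C(E)$ as a function-free body, regard each term as the name of a variable, and list the defining literals first, by increasing depth.

**Lemma 1.**

(a) *$C(E)$ is a body that covers $E$. On any goal $e$ that it covers, its solution is $t\mapsto t(e)$.*

(b) *Every body $D$ has a substitution $\sigma$ from its variables to $T$, fixing the head, such that on any goal $e$ covered by $D$ the solution is $V\mapsto (V\sigma)(e)$. If $D$ covers $E$, then $D\sigma\subseteq C(E)$.*

**Proof.** (a) If a term occurs in $C(E)$, then it and its subterms have values throughout $E$, so their defining literals are in $C(E)$. In the stated order, each defining literal is a template applied to variables already introduced, with new outputs. It is therefore determinate, binds its outputs to their values, and gives them the depth they have as terms. The remaining literals have no outputs. At each $e\in E$ the values satisfy all the literals.

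(b) Read $D$ from left to right. A literal with outputs is a template, so put $V_k\sigma=f_k(U_1\sigma,\dots,U_r\sigma)$. This term has the depth of $V_k$, so it lies in $T$. If a solution on $e$ binds each input $U_l$ to $(U_l\sigma)(e)$, determinacy forces it to bind $V_k$ to $(V_k\sigma)(e)$. Hence the solution is as stated, and all of $D\sigma$ is true at every goal that $D$ covers. ∎

By the lemma, $C(E)$ covers $E$, and any body that covers $E$ covers everything that $C(E)$ does. In particular, a body generalizes $C(E)$ and covers $e$ exactly when it covers $E\cup\{e\}$. Therefore

$$\mathrm{rlgg}(E)=C(E),\qquad \mathrm{rlgg}(C(E),e)=C(E\cup\{e\}).\tag{1}$$

This is the encoding that FORCE2 prescribes, with separate output variables and explicit equations [Cohen, 1993, footnote 5].

The *call* of a program $(D_{base},D_{rec},M)$ is $M\sigma$, where $\sigma$ is the substitution for $D_{rec}$. For example, the template *components*$(U,V_1,V_2)$ gives functions *hd* and *tl* on lists, and the usual program for *append* has the call *append*$(tl(X_1),X_2,tl(X_3))$. This expression determines the next subgoal without reference to any clause.

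## Formal results

Cohen's time bound is stated in terms of the number of predicates in $K$, rather than the number of facts. Accordingly, we count a lookup in $K$ as one step and take the list of templates as given with $K$, as mode declarations are. If $K$ is a bare finite table, lookups and the construction of this list take time polynomial in $|K|$.

**Theorem 1.** *Let the data be labeled by a two-clause, closed, linear recursive $ij$-determinate program, described by BASECASE and MAXDEPTH as above.*

1. *FORCE2 returns a program $P=(C_{base},C_{rec},L)$ in this class that fits the data.*
2. *$P$ is least general. If $Q$ fits the data, and either $Q$ has the call $L$ or $Q\le P$, then $P\le Q$.*
3. *For fixed $i$ and $j$, the number of steps, including calls to the two functions, is polynomial in $n$, the number $m$ of examples, and the largest value $h$ of MAXDEPTH on an example.*

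Part 2 says both that $P$ is the minimum for its choice of recursive call, and that no fitting program with any call is strictly below it.

**Proof.** A literal $L=p(t_1,\dots,t_a)$ with arguments in $T$ defines a partial function on goals,

$$L(e)=p(t_1(e),\dots,t_a(e)).$$

The *$L$-chain* of $e$ is the sequence $e,L(e),L(L(e)),\dots$ up to the first goal where BASECASE holds, if such a goal is reached. By Lemma 1(b), the guided proofs of a program with call $L$ are $L$-chains. When every positive example has an $L$-chain, let $B_L$ be the set of last goals of these chains, and $R_L$ the set of their other goals.

*What a pass computes.* By (1), each of the two current bodies is $C(E)$, where $E$ is the set of goals given to it so far. By Lemma 1(a), the subgoal computed at $e$ is $L(e)$, whatever $E$ is. So the pass for $L$ walks along the $L$-chains of the positive examples, and the initialization contributes only their first goals. Unless the pass is abandoned, it ends with the program

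$$P_L=\bigl(C(B_L),\;C(R_L),\;L\bigr).\tag{2}$$

The test on variables ensures that $L$ is closed. By Lemma 1(a), the chains are guided proofs by $P_L$.

*Why the result is least.* For such a completed pass we claim:

> (∗) If the $L$-chains of the positive examples are proofs by $Q$, then $P_L\le Q$.

Let $Q=(D_{base},D_{rec},M)$. Its bodies cover $B_L$ and $R_L$ respectively, so they cover whatever $C(B_L)$ and $C(R_L)$ cover. Its call $p(s_1,\dots,s_a)$ agrees with $L$ on $R_L$, so the equations $s_k=t_k$ belong to $C(R_L)$. The two calls therefore agree on every goal that $C(R_L)$ covers. This proves (∗).

*Some pass succeeds.* Let $Q=(D_{base},D_{rec},M)$ be the target and $L=M\sigma$ its call. Its guided proofs of the positive examples are $L$-chains, and they respect the depth bound. For every $E\subseteq R_L$, the body $D_{rec}$ covers $E$, so $D_{rec}\sigma\subseteq C(E)$. Since $M$ is closed, the variables of $L$ are present initially and never disappear. Thus $L$ is among the literals enumerated, and its pass is not abandoned.

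By (∗), $P_L\le Q$. From a negative example, then, $P_L$ reaches only goals that the target reaches, and its base body covers none of them. Hence $P_L$ survives the test, and FORCE2 returns at this pass or earlier.

*The output.* Whichever pass returns, its result has the form (2) and has survived the test, so it fits the data. This gives part 1. Now let $L$ be the returned literal and let $Q$ fit the data. If $Q$ has the call $L$, its guided proofs are $L$-chains. If $Q\le P_L$, they are guided proofs by $P_L$, so again they are $L$-chains. In both cases (∗) gives part 2.

*Running time.* For fixed $j$ there are $O(n)$ templates, and hence $O(n)$ function symbols, each of arity less than $j$. The number $N_d$ of terms of depth at most $d$ satisfies $N_0=a$ and $N_{d+1}\le a+O(n)N_d^{\,j}$. So $|T|=N_i$ is polynomial in $n$, as is the number $\lambda\le n|T|^j+|T|^2$ of literals over $T$. There are at most $|T|^j$ passes. Each handles $O(m(h+1))$ goals, including those in the test on $S^-$. Handling a goal requires only evaluating these terms and literals. ∎

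**Corollary 1.** *For fixed $i$ and $j$, given polynomial-time BASECASE and MAXDEPTH functions for the target, FORCE2 pac-learns this class.*

**Proof.** We use the counting argument of Blumer *et al.* [1987]. By (2) there are at most $H=4^{\lambda}|T|^j$ possible outputs. The probability that one with error above $\varepsilon$ agrees with $m$ independent examples is at most $H\exp(-\varepsilon m)$. This is at most $\delta$ once $m\ge\varepsilon^{-1}\ln(H/\delta)$, and $\ln H$ is polynomial in $n$. ∎

The proof is now complete. The rest of this section concerns the interpretation of the original statement.

*Generality and depth.* One example explains two of our conventions. Take $i=1$ and $j=2$. Let $K$ contain the *left* and *right* edges of two complete binary trees, one of height 2 and one of large height $N$. Let *mark* hold at all leaves of the small tree and at the leaves below one child of the large root. Add *left* and *right* edges from two new constants to a third, so that passing to a parent is not determinate. Let BASECASE test *mark*, and let the small root be the only positive example.

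Two passes are completed. Up to trivial equations, both give the base clause $p(X)\leftarrow \mathit{mark}(X)$ and the recursive body $\mathit{left}(X,Y),\mathit{right}(X,Z)$. One calls $p(Y)$ and the other calls $p(Z)$. They prove the same goals, except that exactly one proves the large root.

If $S^-$ is empty, FORCE2 may return the program that proves more. So "least general" cannot mean that the set of provable goals is minimal across different calls. Cohen's discussion of the theorem likewise claims maximal specificity for a given call, which part 2 includes.

If the large root is a negative example, FORCE2 must descend $N$ levels to choose correctly. A time bound independent of $|K|$ therefore needs MAXDEPTH to apply to negative examples too. If MAXDEPTH is known to bound only successful proofs, use $(j|K|+j)^j$ on negative examples. This is always valid, because the arguments of a reachable goal come from the example or from $K$. The theorem then holds with time polynomial in $|K|$ as well.

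*Determinacy in context.* We used the definition in footnote 3 of [Cohen, 1993], which includes the determinate modes of [Cohen, 1995]. Sometimes uniqueness is demanded only for input bindings that arise from solutions of the preceding literals. For finite $K$, the proof extends to this larger class.

Let every literal with outputs be a template, with its functions defined where exactly one fact matches. Build $C(E)$ by appending, for as long as possible, new literals true throughout $E$. Each must either have no outputs, or be a defining literal whose inputs are present and which is determinate at that position. An eligible literal stays eligible until it is appended, so the resulting set does not depend on the order.

Lemma 1(a) holds by construction. In (b), the same argument shows that $D\sigma$ is true throughout $E$. If $D\sigma\not\subseteq C(E)$, take the first literal of $D$ whose image is missing. Every solution of $C(E)$ yields a solution of the literals before it, so that image could have been appended, a contradiction. The proof of Theorem 1 is unchanged, apart from the cost of checking determinacy. Trying all goals, up to renaming constants outside $K$, does this in time polynomial in $|K|$.

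## Concluding remarks

Equation (2) explains why forced simulation is tractable. Fix the call $L$, and give each example two Boolean features for each literal over $T$. One says that the literal is true at the end of the example's chain, and the other that it is true at every earlier goal. A pass of FORCE2 keeps exactly the features shared by all positive examples. The whole algorithm is thus Valiant's algorithm for conjunctions, run once for each of polynomially many calls. Determinacy and closedness make the chain independent of the hypothesis, and BASECASE says where it ends.

Cohen [1995] also treats equivalence queries and clauses with several recursive calls. Those results go beyond the theorem considered here, and we have not reproved them.
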